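# Boosting Beyond $1-1/e$ for DR-Submodular Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted gradient ascent replaces the gradient of a monotone DR-submodular function $f$ by a vector field $G$ with $\langle G(x),y-x\rangle\ge\alpha f(y)-f(x)$. The best constant in general is $\alpha=1-1/e$. Many objectives are polynomials, however, and the extremal example is not. We determine the best constant $\kappa_d$ for polynomials of degree $d$ in any number of variables:
$$\kappa_d=1-\frac1e+\Theta\!\left(\frac{\log d}{d^2\log\log d}\right).$$
Equivalently, this is the correlation gap of the class. The excess over $1-1/e$ is far smaller than the $\Theta(1/d)$ suggested by coverage functions. It is far larger than what any reweighting of the known non-oblivious function can give, which is $O(1/d!)$. We also construct an explicit field that attains $1-1/e+1/(6ed^2)$ and can be estimated from one stochastic gradient. This ratio carries over to offline optimization and to online learning with delays over any compact convex set. For set functions of degree $d$ under a cardinality or matroid constraint, the best polynomial-time ratio is $1-1/e+\widetilde\Theta(d^{-2})$, assuming the Unique Games Conjecture. For sums of degree-$d$ terms of bounded arity over a polytope, it is exactly $\kappa_d$ unless P = NP.

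## 1 Introduction

Monotone DR-submodular functions can be maximized over a convex set within a factor $1-1/e$ (Calinescu et al., 2011; Bian et al., 2017), and no better factor is possible in polynomial time unless P = NP (Feige, 1998). Projected gradient ascent guarantees only $1/2$ (Hassani et al., 2017). Zhang et al. (2022, 2024) closed this gap by ascending a non-oblivious function $F$ with $\nabla F(x)=\int_0^1e^{z-1}\nabla f(zx)\,dz$. Their results for monotone DR-submodular objectives follow from one inequality:
$$\langle\nabla F(x),y-x\rangle\ge(1-1/e)f(y)-f(x).$$

They select the weight $e^{z-1}$ by a factor-revealing program. Its optimality is certified by a function whose profile $z\mapsto f(zx)$ is proportional to $1-e^{-z}$. No polynomial has this profile. Yet the monotone DR-submodular objectives in their experiments, quadratics and multilinear extensions, are all polynomials. This leads to the following question.

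> *How much further can gradient ascent be boosted when the objective is a polynomial of degree $d$?*

There is a natural guess. A coverage function in which each element lies in at most $d$ sets has degree at most $d$, and it admits the ratio $1-(1-1/d)^d=1-1/e+\Theta(1/d)$ (Ageev and Sviridenko, 2004). There is also a natural method, which is to optimize the weight again over polynomial profiles. We show that the guess is too optimistic and that the method gains almost nothing.

The true scale is close to $d^{-2}$, and it comes from Markov's inequality for polynomials. If $x$ has large coordinates, the inequality above has slack, and a damping factor recovers it. If all coordinates of $x$ are much smaller than $d^{-2}$, the profile extends far beyond $z=1$, and Markov's inequality forces it to be almost linear on $[0,1]$. The further factor $\log d/\log\log d$ comes from rigidity: on a nearly extremal instance, about that many derivatives of a suitable profile must behave like those of a mixture of exponentials.

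**Contributions.**

1. We show that every reweighting of the non-oblivious function has stationary points with ratio at most $1-1/e+1/(e\,d!)$. We then derive a damped field with ratio $1-1/e+1/(6ed^2)$ and a one-sample unbiased estimator.
2. Our main result gives matching upper and lower bounds for the best constant over all fields: $\kappa_d=1-1/e+\Theta(\log d/(d^2\log\log d))$.
3. The damped field gives, to our knowledge, the first ratio above $1-1/e$ for general degree $d$ that depends on the degree alone. It applies offline, online with delays, and to set functions under a matroid constraint.
4. We prove hardness results that match these algorithms up to a logarithmic factor in the excess over $1-1/e$. For sums of terms of bounded arity, we identify the exact threshold.

**Table 1:** Ratios for monotone objectives.

| Result | Objective | Ratio minus $(1-1/e)$ |
|---|---|---|
| Boosting (Zhang et al., 2024) | DR-submodular | $0$ |
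| LP rounding (Ageev and Sviridenko, 2004) | coverage, frequency $d$ | $\Theta(1/d)$ |
| Any reweighting (Proposition 3) | degree $d$ | at most $1/(e\,d!)$ |
| Damped field (Theorem 5) | degree $d$ | at least $1/(6ed^2)$ |
| Best field (Corollary 9) | degree $d$ | $\Theta\big(\frac{\log d}{d^2\log\log d}\big)$ |
| Unique Games hardness, cardinality (Theorem 12) | degree $d$ | $O(\log d/d^2)$ |
| NP-hardness, polytopes (Theorem 13) | degree $d$ | $O\big(\frac{\log d}{d^2\log\log d}\big)$ |

### 1.1 Related Works

**Non-oblivious search.** Filmus and Ward (2014) reached $1-1/e$ over a matroid by local search on an auxiliary set function. The function $F$ is its continuous counterpart. Pedramfar and Aggarwal (2024) isolated inequalities of the above type under the name upper-linearizability. Factorially small gains over $1-1/e$ also appear in the covering games of Gairing (2009). Our damping factor comes from the measured continuous greedy algorithm of Feldman et al. (2011), whose gain over $1-1/e$ depends on the constraint.

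**Polynomial objectives.** Du (2026) maximizes nonnegative, possibly non-monotone, DR-submodular polynomials over down-closed sets. That approach uses a decomposition of the objective, which is derived for quadratics and cubics and supplied in higher degree. Deza and Hall (2025) study algebraic certificates of submodularity. Our field needs neither a decomposition nor a certificate.

**Correlation gap.** The bound $1-1/e$ was proved by a Poisson process argument (Calinescu et al., 2007; see also Agrawal et al., 2012). Our lower bound on $\kappa_d$ is a stability analysis of an argument of this kind. Better bounds are known for concave coverage functions (Barman et al., 2021) and for matroid rank functions of given rank and girth (Husić et al., 2022).

**Polynomial approximation.** The OR of $M$ bits can be approximated in degree $O(\sqrt M)$ (Nisan and Szegedy, 1994), and within error $\zeta$ in degree $O(\sqrt{M\log(1/\zeta)})$ (Kahn et al., 1996; Buhrman et al., 1999). Our Lemma 15 uses the methods of this literature; see Sherstov (2020) for related polynomials with fast decay. Approximating OR gives the bound $O(\log d/d^2)$. The tight bound needs a new construction with two sizes of coordinates.

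## 2 Preliminaries

### 2.1 DR-Submodular Polynomials

Let $\mathcal X=[0,1]^n$. Vector inequalities and exponentials are taken coordinatewise, and $\odot$ is the coordinatewise product. We write $u\oplus y=\mathbf 1-(\mathbf 1-u)\odot(\mathbf 1-y)$. This operation is commutative, associative and monotone.

Let $\mathcal F_d$ be the class of polynomials $f$ of total degree at most $d$, in any number of variables, such that
$$f(0)=0,\qquad \partial_if\ge0,\qquad \partial_i\partial_jf\le0\quad\text{on }\mathcal X\text{ for all }i,j.$$
Throughout, $d\ge2$. Such a function is concave along nonnegative directions and satisfies $f(u)+f(v)\ge f(u\vee v)+f(u\wedge v)$ (Bian et al., 2017). Concavity and monotonicity give, for $u,y\in\mathcal X$,
$$\langle(\mathbf 1-u)\odot\nabla f(u),y\rangle\ge f(u\oplus y)-f(u)\ge f(y)-f(u).\tag{1}$$

The *degree* of a set function is the degree of its multilinear extension. If the set function is monotone, submodular, zero on $\emptyset$ and of degree at most $d$, then its extension lies in $\mathcal F_d$.

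### 2.2 Notations and Concepts

The constraint $\mathcal C\subseteq\mathcal X$ is nonempty, compact and convex. Its Euclidean diameter is $\mathrm{diam}(\mathcal C)$, and $\mathcal P_{\mathcal C}$ is the projection onto it. Given $f$ and $x$, we write
$$R(z)=f(zx),\qquad \Gamma(z)=\sum_ix_i^2\,\partial_if(zx).$$

**Definition 1.** A map $G:\mathcal X\to\mathbb R^n$ is an *$\alpha$-boosting field* for $f$ if
$$\langle G(x),y-x\rangle\ge\alpha f(y)-f(x)\quad\text{for all }x,y\in\mathcal X.$$
The *boosting constant* $\kappa_d$ is the supremum of all $\alpha$ for which every $f\in\mathcal F_d$ has such a field.

A point $x\in\mathcal C$ is *stationary* for $G$ if $\langle G(x),y-x\rangle\le0$ for all $y\in\mathcal C$. Every stationary point of an $\alpha$-boosting field is an $\alpha$-approximation. Standard duality identifies $\kappa_d$ with the correlation gap of $\mathcal F_d$, and shows that the supremum is attained.

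**Lemma 2.** Let $\alpha\ge0$. A function $f\in\mathcal F_d$ has an $\alpha$-boosting field if and only if $f(\mathbb EY)\ge\alpha\,\mathbb Ef(Y)$ for every finitely supported random vector $Y\in\mathcal X$.

*Proof.* Given a field, average its inequality over $y=Y$ at $x=\mathbb EY$.

Conversely, let $f^+(x)=\sup\{\mathbb Ef(Y):\mathbb EY=x\}$. This function is concave and at least $f$. It is also Lipschitz. Indeed, contracting each $Y_i$ affinely towards $0$ or $1$ gives a vector $Y'$ with any prescribed mean $x'$ and with $\mathbb E|Y_i'-Y_i|=|x_i'-x_i|$. Hence $f^+$ has a supergradient $g$ at each $x\in\mathcal X$, and
$$\alpha f(y)\le\alpha f^+(x)+\alpha\langle g,y-x\rangle\le f(x)+\langle\alpha g,y-x\rangle.\qquad\square$$

## 3 Derivation of the Damped Field

### 3.1 The Limit of Reweighting

We first rule out the obvious approach.

**Proposition 3** (Proof in Appendix B.1). There are $f\in\mathcal F_d$, a set $\mathcal C$ and a point $x\in\mathcal C$ with
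$$f(x)\le\Big(1-\frac1e+\frac1{e\,d!}\Big)\max_{\mathcal C}f$$
such that $x$ is stationary for the field $\int_0^1w(z)\nabla f(zx)\,dz$ for every integrable weight $w\ge0$.

### 3.2 Damping and Curvature

We therefore keep the factor $\mathbf 1-u$ in (1). Taking $u=zx$ gives
$$\langle(\mathbf 1-zx)\odot\nabla f(zx),y-x\rangle\ge f(y)-R(z)-R'(z)+z\Gamma(z).\tag{2}$$
The term $z\Gamma(z)$ is the gain from damping. For a general function it can be negligible. For a polynomial it controls the curvature of the profile.

**Lemma 4** (Proof in Appendix B.2). For $f\in\mathcal F_d$, $x\in\mathcal X$ and $z\in[0,1]$,
$$-(1-z)R''(z)\le(d-1)^2\,\Gamma(z).$$

The factor-revealing program thus acquires a second-order term. We exploit it by perturbing the weight to
$$w_d(z)=e^{z-1}\Big[1+\frac1{d^2}\Big(\frac56-\frac32z^2-\frac13z^3\Big)\Big].$$

**Theorem 5** (Proof in Appendix B.3). For every $f\in\mathcal F_d$, the field
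$$G_f(x)=\int_0^1w_d(z)\,(\mathbf 1-zx)\odot\nabla f(zx)\,dz$$
is an $\alpha_d$-boosting field, where
$$\alpha_d=\int_0^1w_d(z)\,dz=1-\frac1e+\frac1{6ed^2}.$$

**Remark.** For $d\ge6$, this exceeds the ceiling of Proposition 3. The field $G_f$ need not be a gradient. It is continuous, so it has a stationary point in every $\mathcal C$ by Brouwer's theorem.

### 3.3 Unbiased Estimator of the Field

Let $\widetilde\nabla f$ be an unbiased gradient oracle. The next statement is immediate, because $w_d\ge0$, $\alpha_d\le1$ and $0\le\mathbf 1-zx\le\mathbf 1$.

**Proposition 6.** Draw $z$ from the density $w_d/\alpha_d$ on $[0,1]$. Then $\alpha_d(\mathbf 1-zx)\odot\widetilde\nabla f(zx)$ has mean $G_f(x)$ and norm at most $\|\widetilde\nabla f(zx)\|$.

## 4 The Optimal Boosting Constant

Lemma 4 uses only second derivatives. Higher derivatives give more.

**Theorem 7** (Proof in Appendix C.1). Let $d$ be sufficiently large, and let $k$ be the largest integer with $k^{7k}\le d$. Then
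$$\kappa_d\ge1-\frac1e+10^{-6}\,\frac{k}{d^2}.$$

The proof considers a pair $(f,Y)$ whose ratio is within $\epsilon$ of $1-1/e$. It splits $Y$ into the coordinates with small and large means, and lets the two parts arrive by independent Poisson processes. Near-extremality forces the resulting values to satisfy Pascal's rule, up to an error $O(j!\,\epsilon)$ after $j$ arrivals. It follows that the profile of the small coordinates is close to a function whose $k$-th derivative is at least $2^{-O(k)}$ in absolute value. Markov's inequality excludes this.

The factorial in the error is the source of the term $\log\log d$. The next theorem shows that this term is real.

**Theorem 8** (Proof in Appendix C.2). For all sufficiently large $d$, there are a multilinear $f\in\mathcal F_d$ and a random $Y\in\{0,1\}^n$ with $\mathbb Ef(Y)\ge1$ and
$$f(\mathbb EY)\le1-\frac1e+O\Big(\frac{\log d}{d^2\log\log d}\Big).$$

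The ground set of this example is a union of stars, and $Y$ is a random leaf together with its hub. The leaves carry most of the value. The hubs ensure that the function is essentially saturated on every superset of $Y$. This frees the dependence on the leaves from having to approximate OR accurately, and so lowers the degree.

**Corollary 9.** As $d\to\infty$,
$$\kappa_d=1-\frac1e+\Theta\Big(\frac{\log d}{d^2\log\log d}\Big).$$
The same estimate holds for the correlation gap of normalized monotone submodular set functions of degree at most $d$.

*Proof.* Combine Lemma 2 with Theorems 7 and 8. $\square$

## 5 Applications

### 5.1 Online Learning and Offline Optimization

An adversary fixes $f_1,\dots,f_T\in\mathcal F_d$ and positive integer delays $\tau_1,\dots,\tau_T$. The feedback of round $s$ arrives at the end of round $s+\tau_s-1$. Let $\mathcal A_t$ be the set of rounds whose feedback arrives in round $t$, and let $D=\sum_s\tau_s$. As in Zhang et al. (2024), the oracle may be queried at points $zx$ with $x\in\mathcal C$ and $z\in[0,1]$.

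> **Algorithm 1: Damped Boosting Gradient Ascent**
>
> Choose any $x_1\in\mathcal C$. For $t=1,\dots,T$:
> 1. Play $x_t$ and draw $z_t$ from the density $w_d/\alpha_d$.
> 2. Request $g_t=\alpha_d(\mathbf 1-z_tx_t)\odot\widetilde\nabla f_t(z_tx_t)$.
> 3. Set $x_{t+1}=\mathcal P_{\mathcal C}\big(x_t+\eta\sum_{s\in\mathcal A_t}g_s\big)$.

**Theorem 10** (Proof in Appendix D.1). Suppose the oracles are unbiased and $\|\widetilde\nabla f_t\|\le L_1$ almost surely. With $\eta=\mathrm{diam}(\mathcal C)/(2L_1\sqrt D)$,
$$\Big(1-\frac1e+\frac1{6ed^2}\Big)\max_{y\in\mathcal C}\sum_{t=1}^Tf_t(y)-\mathbb E\sum_{t=1}^Tf_t(x_t)\le2L_1\,\mathrm{diam}(\mathcal C)\sqrt D.$$

Taking $f_t=f$ and $\tau_t=1$ gives the offline guarantee.

**Corollary 11.** A uniformly random iterate $x_l$ satisfies $\mathbb Ef(x_l)\ge\alpha_d\max_{\mathcal C}f-2L_1\,\mathrm{diam}(\mathcal C)/\sqrt T$.

**Remark.** The regret and the query complexity have the same order as in Zhang et al. (2024), at a strictly larger ratio.

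### 5.2 Set Functions of Bounded Degree

**Theorem 12** (Proof in Appendix D.2). Consider normalized monotone submodular set functions of degree at most $d$.

1. Under a matroid constraint, with value and independence oracles, the expected ratio $1-1/e+1/(17d^2)$ is achievable in time polynomial in $n$ and $d$.
2. Assuming the Unique Games Conjecture, there is an absolute constant $c$ such that, for every large $d$, the ratio $1-1/e+c\log d/d^2$ is NP-hard under a cardinality constraint.

### 5.3 Sums of Local Terms

Call $f$ *$r$-local* if it is given as a sum of members of $\mathcal F_d$, each with rational coefficients and at most $r$ variables. Here the arity $r$ may be much larger than $d$. The constraint is a polytope given by rational linear inequalities.

**Theorem 13** (Proof in Appendix D.3). Fix $d\ge2$ and $\epsilon>0$.

1. For every fixed $r$, the ratio $\kappa_d-\epsilon$ is achievable in polynomial time for $r$-local objectives.
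2. For some $r$, the ratio $\kappa_d+\epsilon$ is NP-hard for $r$-local objectives.

## 6 Conclusion

Bounded degree raises the best boosting constant by $\Theta(\log d/(d^2\log\log d))$, and a small change to boosted gradient ascent recovers $\Omega(1/d^2)$ of this. One gap remains. The optimal field comes from the concave closure, and we attain $\kappa_d$ efficiently only for local objectives. For general members of $\mathcal F_d$, our bounds on the polynomial-time excess over $1-1/e$ differ by a factor $O(\log d/\log\log d)$. We have not optimized the absolute constants.

## References

- A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Price of correlations in stochastic optimization. *Oper. Res.*, 2012.
- A. Anand and E. Lee. Separating $k$-Median from the supplier version. arXiv:2401.13819, 2024.
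- S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
- S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.
- M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Math. Program.*, 1995.
- A. Bian, B. Mirzasoleiman, J. Buhmann, and A. Krause. Guaranteed non-convex optimization: submodular maximization over continuous domains. *AISTATS*, 2017.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
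- A. Deza and G. Hall. Sum of squares submodularity. arXiv:2510.24550, 2025.
- D. Du. Concave roofs and downward recovery for DR-submodular polynomial maximization. arXiv:2610.04027, 2026.
- U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. *FOCS*, 2011.
- Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
- M. Gairing. Covering games: approximation through non-cooperation. *WINE*, 2009.
- H. Hassani, M. Soltanolkotabi, and A. Karbasi. Gradient methods for submodular maximization. *NeurIPS*, 2017.
- E. Husić, Z. K. Koh, G. Loho, and L. Végh. On the correlation gap of matroids. arXiv:2209.09896, 2022.
- J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 1996.
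- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. *NeurIPS*, 2024.
- K. Quanrud and D. Khashabi. Online learning with adversarial delays. *NeurIPS*, 2015.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- A. Sherstov. Algorithmic polynomials. *SIAM J. Comput.*, 2020.
- Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. *ICML*, 2022.
- Q. Zhang, Z. Wan, Z. Deng, Z. Chen, X. Sun, J. Zhang, and Y. Yang. Boosting gradient ascent for continuous DR-submodular maximization. arXiv:2401.08330, 2024.

## Appendix A. Technical Lemmas

We use the following consequence of the Markov brothers' inequality (see Borwein and Erdélyi, 1995).

**Lemma 14.** If $p$ is a polynomial of degree at most $q$ and $I$ is an interval of length $\ell$, then for every $r\ge1$,
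$$\max_I|p^{(r)}|\le\frac1{r!}\Big(\frac{2q^2}{\ell}\Big)^r\max_I|p|.$$

**Lemma 15.** Let $r,s,M$ be integers with $0\le2r\le s\le M$ and $s\ge1$. There is a polynomial $p=p_{r,s,M}$ of degree at most $9\sqrt{Ms}$ such that $p(r)=1$, $p$ vanishes at the other integers of $[0,s]$, and
$$0\le(-1)^{s-r}p(t)\le\Big(\frac{s}{10t}\Big)^s\qquad\text{for }s<t\le M.$$

*Proof.* Let $q=\lceil4\sqrt{M/s}\rceil$, let $\mathcal T_q$ be the Chebyshev polynomial of degree $q$, and set
$$Q(v)=\frac{M\,(1-\mathcal T_q(1-2v/M))}{2q^2v}.$$
This is a polynomial of degree $q-1$. Since $\mathcal T_q'(1)=q^2$, we have $Q(0)=1$. Since $|\mathcal T_q|\le1$ on $[-1,1]$, we have $0\le Q(v)\le s/(16v)$ on $(0,M]$. Define
$$p(t)=Q(t-r)^{2s}\prod_{0\le i\le s,\ i\ne r}\frac{t-i}{r-i}.$$
Its degree is at most $8\sqrt{Ms}+s$, and it has the stated values on $\{0,\dots,s\}$.

For $s<t\le M$, the product has sign $(-1)^{s-r}$ and absolute value at most
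$$\frac{t^s}{r!\,(s-r)!}\le\frac{(2t)^s}{s!}\le\Big(\frac{2et}{s}\Big)^s.$$
Also $t-r\ge t/2$, so $Q(t-r)\le s/(8t)$. Hence $|p(t)|\le(es/(32t))^s\le(s/(10t))^s$. $\square$

**Lemma 16.** Let $\phi$ be a monotone submodular function on an $n$-element set, and suppose $|\tilde\phi-\phi|\le\zeta$ everywhere. Then $U\mapsto\tilde\phi(U)+2\zeta|U|(2n-|U|)$ is monotone and submodular.

*Proof.* The first differences of $\tilde\phi$ are at least $-2\zeta$, and its second differences are at most $4\zeta$. The added term has first differences at least $2\zeta$ and second differences equal to $-4\zeta$. $\square$

## Appendix B. Proofs in Section 3

### B.1 Proof of Proposition 3

Let $S_d(t)=\sum_{j=0}^dt^j/j!$, and define
$$f(a,b)=S_d(1)-(1-a)S_{d-1}(1-b)-\frac{(1-b)^d}{d!}.$$
This is a constant minus a polynomial in $1-a$ and $1-b$ with nonnegative coefficients. It has degree $d$ and vanishes at the origin, so $f\in\mathcal F_d$.

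Take $\mathcal C=\{(a,b)\ge0:a+b\le1\}$ and $x=(0,1)$. Both partial derivatives of $f$ at $(0,z)$ equal $S_{d-1}(1-z)$. So for any $w\ge0$, the field at $x$ is a nonnegative multiple of $(1,1)$, and $x$ is stationary. Finally,
$$\frac{f(0,1)}{f(1,0)}=\frac{S_d(1)-1}{S_{d-1}(1)}=1-\frac{1-1/d!}{S_{d-1}(1)}\le1-\frac{1-1/d!}{e}.\qquad\square$$

### B.2 Proof of Lemma 4

We may assume $z<1$. Put $u=zx$, $c=\mathbf 1-u$ and $h_{ij}=-\partial_i\partial_jf(u)\ge0$. Note that $c_i\ge1-z>0$.

The polynomial $s\mapsto\partial_if(u+sc)$ has degree at most $d-1$, and on $[0,1]$ it takes values in $[0,\partial_if(u)]$. Subtract $\partial_if(u)/2$ and apply Lemma 14 with $r=1$. At $s=0$ this gives
$$\sum_jh_{ij}c_j\le(d-1)^2\,\partial_if(u).$$
Now use $2x_ix_j\le x_i^2c_j/c_i+x_j^2c_i/c_j$ and the symmetry of $h$:
$$-R''(z)=\sum_{i,j}h_{ij}x_ix_j\le\sum_i\frac{x_i^2}{c_i}\sum_jh_{ij}c_j\le\frac{(d-1)^2}{1-z}\,\Gamma(z).\qquad\square$$

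### B.3 Proof of Theorem 5

All integrals are over $[0,1]$. Define
$$V(z)=e^{z-1}\Big(\frac16-z+\frac{z^2}2+\frac{z^3}3\Big),\qquad\Phi(z)=e^{z-1}z(1-z).$$
Direct computation gives $w_d=e^{z-1}-V'/d^2$ and $V-V'=\Phi'$, with $V(0)=1/(6e)$ and $V(1)=0$. In particular, $\int w_d=\alpha_d$.

Since $R(0)=0$, we have $\int e^{z-1}(R+R')=R(1)=f(x)$. Two integrations by parts and Lemma 4 give
$$-\int V'(R+R')=\int(V-V')R'=-\int\Phi R''\le(d-1)^2\int e^{z-1}z\Gamma.$$
Moreover, $w_d\ge(1-d^{-2})e^{z-1}\ge\frac{(d-1)^2}{d^2}e^{z-1}$, and $\Gamma\ge0$. Therefore
$$\int w_d\,(R+R')\le f(x)+\int w_d\,z\Gamma.$$
Multiplying (2) by $w_d$ and integrating yields $\langle G_f(x),y-x\rangle\ge\alpha_df(y)-f(x)$. $\square$

## Appendix C. Proofs in Section 4

### C.1 Proof of Theorem 7

Set
$$\epsilon=10^{-6}k/d^2,\qquad\delta=100\epsilon,\qquad m=6k,\qquad\xi=8\,m!\,\epsilon.$$
Then $\epsilon\le1/d\le k^{-7k}$, so $\xi\le8\cdot6^{6k}k^{-k}$. In particular, $\xi=o(2^{-ck})$ for every constant $c$.

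Suppose the theorem fails. By Lemma 2 and rescaling, there are $f\in\mathcal F_d$ and a finitely supported $Y$ with mean $x$ such that
$$\mathbb Ef(Y)=1,\qquad f(x)\le1-1/e+\epsilon.$$
Let $S=\{i:x_i\le\delta\}$, and let $L$ be its complement. A subscript $S$ or $L$ on a vector sets the other coordinates to zero.

**Step 1: the small coordinates carry constant value.** Averaging (2) over $y=Y$ gives $R+R'\ge1+z\Gamma$. Integrating against $e^{z-1}$ gives $\int_0^1e^{z-1}z\Gamma(z)\,dz\le\epsilon$. Since $\Gamma(z)\ge\delta\langle x_L,\nabla f(x)\rangle$ and $\int_0^1e^{z-1}z\,dz=1/e$, we obtain $\langle x_L,\nabla f(x)\rangle\le e/100$.

By submodularity and (1),
$$f(Y)\le f(Y_S)+f(Y_L)\le f(Y_S)+f(x)+\langle Y_L,\nabla f(x)\rangle.$$
Taking expectations,
$$\mathbb Ef(Y_S)\ge\frac1e-\epsilon-\frac e{100}\ge\frac13.\tag{3}$$

**Step 2: comparison with Poisson processes.** On the finite-dimensional space of polynomials of degree at most $d$ in $n$ variables, define
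$$Pg(u)=\mathbb Eg(u\oplus Y),\qquad P_Sg(u)=\mathbb Eg(u\oplus Y_S),\qquad D_Sg(u)=\langle(\mathbf 1-u)\odot\nabla g(u),x_S\rangle.$$
Define $P_L$ and $D_L$ in the same way. Put $J=P-I$, $J_S=P_S-I$ and $J_L=P_L-I$. For $a\ge0$,
$$e^{aD_S}g(u)=g\big(u\oplus(\mathbf 1-e^{-ax_S})\big),\qquad e^{aJ_S}=e^{-a}\sum_{j\ge0}\frac{a^j}{j!}P_S^j,$$
and likewise for $D_L$, $J_L$ and $J$. These exponentials preserve nonnegativity on $\mathcal X$. All the operators commute, because $\oplus$ is commutative and associative.

By (1) and submodularity, the following hold on $\mathcal X$:
$$D_Sf\ge J_Sf,\qquad D_Lf\ge J_Lf,\qquad\sigma:=(J_S+J_L-J)f\ge0.$$
For commuting operators $X$ and $X'$,
$$e^Xf-e^{X'}f=\int_0^1e^{sX+(1-s)X'}(X-X')f\,ds.\tag{4}$$
Since $x\ge\mathbf 1-e^{-x}$, it follows that for every $a\in[0,1]$,
$$f(x)\ge e^{D_S+D_L}f(0)\ge e^{aD_S+(1-a)J_S+J_L}f(0)\ge e^{J_S+J_L}f(0)\ge e^Jf(0).\tag{5}$$
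The sequence $P^jf(0)$ is nondecreasing and begins with $0,1$. Hence
$$e^Jf(0)\ge1-1/e+(1-2/e)\big(P^2f(0)-1\big).$$
So every gap in (5) is at most $\epsilon$, and $P^2f(0)\le1+4\epsilon$. We draw three consequences.

(a) The function
$$Jf(u)=\mathbb E\int_0^1\big\langle(\mathbf 1-u)\odot Y,\nabla f(u\oplus tY)\big\rangle\,dt$$
is nonincreasing in $u$, and so is $J_Sf$. The increments of $P^jf(0)$ are therefore nonincreasing, and
$$V:=P^mf(0)\in[1,1+4m\epsilon]\subseteq[1,1+\xi].$$

(b) Apply (4) to the last gap in (5), and keep one term of the series. For $j+l<m$,
$$\epsilon\ge e^{-2}\int_0^1\frac{s^{j+l}}{j!\,l!}\,ds\cdot P_S^jP_L^l\sigma(0)\ge\frac{e^{-2}}{m!}\,P_S^jP_L^l\sigma(0).$$
Thus $0\le P_S^jP_L^l\sigma(0)\le\xi$.

(c) The third gap in (5) equals $e^{(1-a)J_S+J_L}g(0)$, where $g=(e^{aD_S}-e^{aJ_S})f$. By (4), $g\ge0$ on $\mathcal X$, so this gap is at least $e^{-2}g(0)$. Hence $0\le g(0)\le e^2\epsilon$.

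Next, $(1-\delta/2)ax_S\le\mathbf 1-e^{-ax_S}\le ax_S$. Concavity along rays and $f(ax_S)\le1$ then give $|f(ax_S)-e^{aD_S}f(0)|\le\delta/2$. Together,
$$|f(ax_S)-e^{aJ_S}f(0)|\le60\epsilon\qquad\text{for all }a\in[0,1].\tag{6}$$

**Step 3: an approximate Pascal rule.** Define $\nu(j,l)=V-P_S^jP_L^lf(0)$ for integers $j,l\ge0$. It is nonincreasing in each argument. It is nonnegative for $j+l\le m$, since $Y_S,Y_L\le Y$. For $j+l<m$,
$$\nu(j,l)-\nu(j+1,l)-\nu(j,l+1)=P_S^jP_L^l\sigma(0)-\big(V-P_S^jP_L^lPf(0)\big).$$
Both terms on the right lie in $[0,\xi]$, by (a), (b) and $1\le P_S^jP_L^lPf(0)\le V$. Therefore
$$|\nu(j,l)-\nu(j+1,l)-\nu(j,l+1)|\le\xi\qquad(j+l<m).\tag{7}$$

We now treat $\nu$ like the law of a finite exchangeable binary sequence. Iterating (7) from $\nu(0,0)=V$ gives
$$\sum_{l=0}^m\binom ml\nu(m-l,l)\le1+2^m\xi.$$
By (3) and (7), $\frac13\le\nu(0,0)-\nu(1,0)\le\nu(0,1)+\xi$. Iterating (7) from $\nu(0,1)$ gives
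$$\frac13\le\sum_{l=1}^m\binom{m-1}{l-1}\nu(m-l,l)+2^{m-1}\xi.$$
For $l<k$, use $\binom{m-1}{l-1}=\frac lm\binom ml\le\frac16\binom ml$. For $l\ge k$, use $\nu(m-l,l)\le\nu(0,k)$. This yields $\frac13\le\frac16+2^{m-1}\nu(0,k)+2^m\xi$. So, for large $k$,
$$\nu(0,k)\ge2^{-6k-2}.\tag{8}$$

**Step 4: a large $k$-th derivative.** Let $H(a)=V-e^{aJ_S}f(0)$, and let $\Delta$ be the forward difference in $j$. Then
$$(-1)^kH^{(k)}(a)=e^{-a}\sum_{j\ge0}\frac{a^j}{j!}\,(-\Delta)^k\nu(j,0).$$
For $j\le5k$, induction on (7) gives $(-\Delta)^k\nu(j,0)\ge\nu(j,k)-2^k\xi$, and $\nu(j,k)\ge0$.

For every $j$, we have $0\le-\Delta\nu(j,0)=P_S^jJ_Sf(0)\le J_Sf(0)\le1$, so $|\Delta^k\nu(j,0)|\le2^k$. A Poisson variable of mean at most $1$ exceeds $5k$ with probability at most $1/(5k)!$. Keeping the term $j=0$ and using (8), we get for large $k$ and all $a\in[0,1]$,
$$(-1)^kH^{(k)}(a)\ge e^{-1}2^{-6k-2}-2^k\xi-\frac{2^k}{(5k)!}\ge2^{-6k-4}.\tag{9}$$

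**Step 5: the contradiction.** Let $h(a)=V-f(ax_S)$, a polynomial of degree at most $d$. The point $ax_S$ lies in $\mathcal X$ for $0\le a\le1/\delta$, and $f(ax_S)$ is nondecreasing and concave there. Hence $|h'|\le2f(x_S/2)\le2$ on $[1/2,1/\delta]$. This interval has length at least $1/(2\delta)$. Applying Lemma 14 to $h'$ on it, with $\delta d^2=10^{-4}k$, gives
$$|h^{(k)}|\le\frac{2(4\delta d^2)^{k-1}}{(k-1)!}\le2\Big(\frac{4e\cdot10^{-4}k}{k-1}\Big)^{k-1}\le2^{9-8k}\le2^{-6k-5}.$$
With (9), this shows $|(h-H)^{(k)}|\ge2^{-6k-5}$ on $[1/2,1]$.

Take the $k$-th finite difference of $h-H$ at $1/2$ with step $1/(2k)$. By the mean value theorem for finite differences, its absolute value is at least $(2k)^{-k}2^{-6k-5}$. By (6), it is at most $2^k\cdot60\epsilon$. Hence $\epsilon\ge(256k)^{-k}/1920$. For large $k$, this contradicts $\epsilon\le k^{-7k}$. $\square$

### C.2 Proof of Theorem 8

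In this proof, $k$ is the least integer with $(k+1)!\ge d^2$, so $k=\Theta(\log d/\log\log d)$. Put
$$m=\lfloor d^2/(60k)^2\rfloor,\qquad K=mk.$$
For large $d$ we have $k\ge6$, $m\ge k^2$, $K\le(k+1)!$ and $1/K=O(k/d^2)$.

The ground set consists of $m$ *hubs*, each with $k$ *leaves* of its own, so $n=K+m$. We write a subset as $U=(W,B)$, where $W$ is its set of leaves and $B$ its set of hubs. Let $\Lambda(B)$ be the set of all leaves of the hubs in $B$. Call $U$ *linked* if $W\cap\Lambda(B)\ne\emptyset$.

Let $Y$ be the indicator vector of a uniformly random leaf together with its hub. Then $x=\mathbb EY$ equals $1/K$ on leaves and $1/m$ on hubs.

**Step 1: a Pascal array and two cutoffs.** For integers $w,b\ge0$, define
$$\mu(w,b)=\int_0^1k\,t^w(1-t)^{b+k-1}\,dt=\frac{k\,w!\,(b+k-1)!}{(w+b+k)!}.$$
Then $0\le\mu\le1$, $\mu(0,0)=1$, and $\mu(w,b)=\mu(w+1,b)+\mu(w,b+1)$.

The cutoff for hubs is
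$$\chi(b)=\begin{cases}1,&b\le k,\\(b+k)(3k-b)/(4k^2),&k\le b\le3k,\\0,&b\ge3k.\end{cases}$$
It is nonincreasing. The function $\chi(b)/(b+k)$ follows $1/(b+k)$ up to $b=k$, then follows its tangent line down to zero, and then stays at zero. So it is nonincreasing and convex.

The cutoff for leaves uses $p=p_{4k,\,8k+1,\,K+4k}$ from Lemma 15. Let $\rho$ be the polynomial of degree $\deg p+1$ with
$$\rho(w)=\sum_{t=0}^{w+4k}p(t)\qquad\text{for integers }w\ge-4k.$$
It vanishes at $-4k,\dots,-1$ and equals $1$ at $0,\dots,4k+1$. For $4k+1<w\le K$, apply Lemma 15 with $s=8k+1$ and $t=w+4k$. Since $s-4k$ is odd,
$$0\le\rho(w-1)-\rho(w)\le10^{-s}s^2/t^2\le1/(4w^2).$$
So on $\{0,\dots,K\}$, the function $\rho$ is nonincreasing with values in $[1/2,1]$. For $1\le w<K$, the central second difference of $\rho(w)/(w+1)$ is at least
$$\frac{2\rho(w)}{w(w+1)(w+2)}-\frac1{4(w+1)^2(w+2)}\ge0.$$

Set $\theta(w,b)=\rho(w)\chi(b)\mu(w,b)$ for integers $0\le w\le K$ and $0\le b\le m$. It has three properties.

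(i) We have $0\le\theta\le1$ and $\theta(w,b)\ge\theta(w+1,b)+\theta(w,b+1)$, because both cutoffs are nonincreasing.

(ii) It is convex in each argument separately. Indeed,
$$\theta(w,b)=\frac{\rho(w)}{w+1}\cdot\frac{\chi(b)\,k\,(b+k-1)!}{\prod_{r=2}^{b+k}(w+r)}=\frac{\chi(b)}{b+k}\cdot\frac{\rho(w)\,k\,w!}{\prod_{r=1}^w(b+k+r)},$$
and a product of nonnegative, nonincreasing, convex sequences is convex.

(iii) For fixed $b<3k$, it is a polynomial in $w$ of degree at most $\deg\rho$, because $\prod_{r=1}^{b+k}(w+r)$ divides $\rho(w)$.

**Step 2: a submodular function.** Define $N(U)=0$ if $U$ is linked, and $N(U)=\theta(|W|,|B|)$ otherwise. By (i), $N$ is nonnegative and nonincreasing. We claim that for distinct $i,j\notin U$,
$$N(U)+N(U+i+j)\ge N(U+i)+N(U+j).$$
If $U+i$ or $U+j$ is linked, one term on the right vanishes, and monotonicity gives the claim. Suppose neither is linked. If $i,j$ are both leaves or both hubs, then $U+i+j$ is not linked, and the claim is (ii). If one is a leaf and the other a hub, the claim follows from (i).

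Thus $1-N$ is monotone and submodular. It is $0$ on $\emptyset$ and $1$ on the support of $Y$.

**Step 3: its value at $x$.** Let $U$ contain each element $i$ independently with probability $x_i$. For $t\in[0,1]$, the stars are independent, so
$$\mathbb E\big[t^{|W|}(1-t)^{|B|}\,\mathbf 1\{U\text{ not linked}\}\big]=\pi(t)^m,$$
where
$$\begin{aligned}\pi(t)&=\Big(1-\frac1K\Big)^k\Big[\Big(1-\frac1m\Big)\Big(1+\frac t{K-1}\Big)^k+\frac{1-t}m\Big]\\&\ge\Big(1-\frac1K\Big)^k\Big[\Big(1-\frac1m\Big)\Big(1+\frac tm\Big)+\frac{1-t}m\Big]=\Big(1-\frac1K\Big)^k\Big(1-\frac t{m^2}\Big).\end{aligned}$$
Hence $\pi(t)^m\ge(1-1/K)^K(1-t/m)$. Integrate against the density $k(1-t)^{k-1}$, whose mean is $1/(k+1)$:
$$\mathbb E\big[\mu(|W|,|B|)\,\mathbf 1\{U\text{ not linked}\}\big]\ge\Big(1-\frac1K\Big)^{K+1}\ge\frac1e-\frac1K.$$
Both cutoffs equal $1$ unless $|W|>k$ or $|B|>k$. Since $|W|$ and $|B|$ are binomial with mean $1$, each of these events has probability at most $1/(k+1)!\le1/K$. Therefore
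$$\mathbb E[1-N(U)]\le1-\frac1e+\frac3K.\tag{10}$$

**Step 4: reducing the degree.** Let $u$ be the indicator vector of $U$. With $A$ ranging over sets of hubs, define
$$\widetilde N(U)=\sum_{r=0}^{3k-1}p_{r,k^2,m}(|B|)\;\theta(|W|,r)\sum_{|A|=r}\ \prod_{j\in A}u_j\prod_{i\in\Lambda(A)}(1-u_i).$$
By (iii) and Lemma 15, this is a polynomial in $u$ of degree at most
$$9k\sqrt m+9\sqrt{(K+4k)(8k+1)}+1+3k(k+1)\le60k\sqrt m\le d.$$

If $|B|\le k^2$, only $r=|B|$ and $A=B$ can contribute, so $\widetilde N(U)=N(U)$. If $b=|B|>k^2$, then $N(U)=0$ and
$$|\widetilde N(U)|\le\Big(\frac{k^2}{10b}\Big)^{k^2}\sum_{r\le k^2}\binom br\le\Big(\frac e{10}\Big)^{k^2}\le\zeta:=3^{-k^2}.$$
By Lemma 16, the set function $1-\widetilde N(U)+2\zeta|U|(2n-|U|)$ is monotone and submodular. It vanishes on $\emptyset$, so its multilinear extension $f$ lies in $\mathcal F_d$. Also $f(Y)\ge1$. By (10),
$$f(x)\le1-\frac1e+\frac3K+\zeta(1+2n^2)\le1-\frac1e+\frac4K$$
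for large $k$, because $n\le2K\le2(k+1)!$. $\square$

## Appendix D. Proofs in Section 5

### D.1 Proof of Theorem 10

We follow the delayed gradient analysis of Quanrud and Khashabi (2015). For the analysis, continue the updates past round $T$ until all feedback has arrived. Let $t(s)=s+\tau_s-1$, and fix $y\in\mathcal C$. Nonexpansiveness of the projection and telescoping give
$$\sum_{s=1}^T\langle g_s,y-x_{t(s)}\rangle\le\frac{\mathrm{diam}(\mathcal C)^2}{2\eta}+\frac{\eta L_1^2}2\,\#\{(s,s'):t(s')=t(s)\}.$$
Each estimate moves the iterate by at most $\eta L_1$, so
$$\sum_{s=1}^T\langle g_s,x_{t(s)}-x_s\rangle\le\eta L_1^2\,\#\{(s,s'):s\le t(s')<t(s)\}.$$
The two sets of ordered pairs are disjoint. In each pair, the intervals $[s,t(s)]$ and $[s',t(s')]$ intersect, so one contains the left endpoint of the other. There are at most $2D$ such pairs. Hence
$$\sum_{s=1}^T\langle g_s,y-x_s\rangle\le\frac{\mathrm{diam}(\mathcal C)^2}{2\eta}+2\eta L_1^2D=2L_1\,\mathrm{diam}(\mathcal C)\sqrt D.$$
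Take expectations, and apply Proposition 6 and Theorem 5 to each term. $\square$

### D.2 Proof of Theorem 12

*Part 1.* Delete the loops of the matroid. Let $f$ be the multilinear extension and $\mathcal C$ the matroid polytope. The marginal values at one random set with independent marginals $u$ form an unbiased estimate of $\nabla f(u)$. Each marginal lies between $0$ and the largest singleton value, which is at most the discrete optimum $\mathrm{OPT}$. So we may take $L_1\le\sqrt n\,\mathrm{OPT}$, and $\mathrm{diam}(\mathcal C)\le\sqrt n$.

Corollary 11 gives expected value at least $(\alpha_d-2n/\sqrt T)\,\mathrm{OPT}$. Since $6e<17$, some $T=O(n^2d^4)$ suffices. Projection onto a matroid polytope takes polynomial time, and pipage rounding loses nothing in expectation (Calinescu et al., 2011).

*Part 2.* We use the following consequence of Anand and Lee (2024, Theorem 3.1). Assume the Unique Games Conjecture, and fix $M\ge3$ and $\epsilon>0$. Then maximum coverage under a cardinality constraint, with every element in exactly $M$ sets, is NP-hard to approximate within $1-(1-\frac1{M-1})^M+\epsilon$. With $\epsilon=1/M$, this ratio is $1-1/e+O(1/M)$.

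Let $s=\lceil\log_{10}(3M^3)\rceil$ and $\zeta=10^{-s}$. Choose $M=\Theta(d^2/\log d)$ with $9\sqrt{Ms}\le d$. On an $M$-element set, define
$$\phi(U)=1-p_{0,s,M}(|U|)+2\zeta|U|(2M-|U|).$$
By Lemmas 15 and 16, $\phi$ is monotone and submodular, and it has degree at most $d$. Also $\phi(\emptyset)=0$, and $1\le\phi(U)\le1+1/M$ for $U\ne\emptyset$.

The coverage objective is a sum of ORs of $M$ variables. Replacing each OR by $\phi$ changes every value by a factor in $[1,1+1/M]$. So the hardness ratio remains $1-1/e+O(1/M)$. $\square$

### D.3 Proof of Theorem 13

*Part 1.* We use the sum-of-closures relaxation (Calinescu et al., 2007; Husić et al., 2022) on a grid. We may assume that $1/\epsilon$ is an integer. Let $b_i=\max_{x\in\mathcal C}x_i$, and give coordinate $i$ the grid of multiples of $\epsilon b_i/n$ in $[0,b_i]$.

Consider the linear program whose variables are a point $x\in\mathcal C$ and, for each term, a distribution on the grid points of that term's variables. The mean of each distribution must be at most $x$ in each of these coordinates. The objective is the sum of the expected values of the terms. For fixed $r$, the program has polynomial size. By Lemma 2 and monotonicity, $f(x)$ is at least $\kappa_d$ times its objective value.

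Let $x^*$ maximize $f$. Let $\bar x\in\mathcal C$ be the average of $n$ points that maximize the respective coordinates, so $\bar x_i\ge b_i/n$. Round $(1-\epsilon)x^*$ up to a grid point $y$. Then $y\le(1-\epsilon)x^*+\epsilon\bar x\in\mathcal C$ and $f(y)\ge(1-\epsilon)f(x^*)$. So the program has value at least $(1-\epsilon)f(x^*)$.

*Part 2.* We encode a two-prover game as a polytope, as in Bellare and Rogaway (1995), and hash the labels in the spirit of Feige (1998).

By Lemma 2, there are $\phi\in\mathcal F_d$ in some number $r$ of variables and a finitely supported $Y$ with
$$\phi(\mathbb EY)<(\kappa_d+\epsilon/2)\,\mathbb E\phi(Y).$$
Adding a small multiple of $2(r+1)\sum_iu_i-(\sum_iu_i)^2$ makes all the derivative inequalities defining $\mathcal F_d$ strict. We may therefore assume that $\phi$ has rational coefficients, and that $Y$ is uniform on a list of rational points $y_1,\dots,y_q$.

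For every $\tau>0$, there are constant-size alphabets for which the following problem is NP-hard (Arora et al., 1998; Raz, 1998). The input is a bipartite graph with a map $\pi_{uv}$ from left labels to right labels on each edge $(u,v)$. A labeling satisfies the edge if $\pi_{uv}$ maps the label of $u$ to the label of $v$. The task is to distinguish instances where all edges can be satisfied from those where at most a $\tau$ fraction can.

Give each vertex a probability distribution on its labels, and require $\pi_{uv}$ to push $p_u$ forward to $p_v$ on every edge. For each right vertex $v$ and each map $h$ from right labels to $\{1,\dots,q\}$, add a block of $r$ variables constrained by
$$x_{v,h}=\sum_\ell p_v(\ell)\,y_{h(\ell)}.$$
These constraints define a polytope of polynomial size in a unit cube. If it is empty, the instance is not fully satisfiable. Otherwise consider the $r$-local objective $f=\mathbb E_{v,h}\,\phi(x_{v,h})$, where $v$ is the right endpoint of a random edge and $h$ is uniform.

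If all edges can be satisfied, point masses give the value $\mathbb E\phi(Y)$.

Suppose instead that at most a $\tau$ fraction can be satisfied, and take any feasible point. Sampling labels independently satisfies the edge $(u,v)$ with probability $\|p_v\|^2$, so $\mathbb E_v\|p_v\|^2\le\tau$. The vectors $y_{h(\ell)}$ are independent copies of $Y$, so $\mathbb E_h\|x_{v,h}-\mathbb EY\|^2\le r\|p_v\|^2$. Since $\phi$ is $\|\nabla\phi(0)\|$-Lipschitz,
$$f\le\phi(\mathbb EY)+\|\nabla\phi(0)\|\sqrt{r\tau}<(\kappa_d+\epsilon)\,\mathbb E\phi(Y)$$
for small $\tau$. A $(\kappa_d+\epsilon)$-approximation would therefore distinguish the two cases. $\square$
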